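\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Rad}{\mathcal R_d}
\newcommand{\M}{\mathcal M_d}
\newcommand{\Pt}{\mathcal P_2(\R^d)}
\newcommand{\bk}{\mathbf k}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Metric Property of the Relaxed Wasserstein Distance for Radial Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Wang and Zhang recently introduced a relaxed Wasserstein distance $RW_2$ between finite mixtures of radially contoured distributions. Their proof that it is a distance composes two optimal plans into a third. In this paper, we show that the metric axioms follow in a few lines once $RW_2$ is known to be well defined. An optimal plan lets us write two mixtures with the same weights, and a plan for one of them is then already a plan for the other. No theorem of optimal transport is assumed. The same rewriting gives the geodesics and barycenters. We also show by an example that the generator must be recorded as part of a mixture, since a union of identifiable families need not be identifiable.
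\end{abstract}

\section{Introduction}

Optimal transport between two mixture models becomes a small linear program if whole components are moved instead of points. Chen, Georgiou and Tannenbaum \cite{CGT} and Delon and Desolneux \cite{DD} developed this idea for Gaussian mixtures, and more general components and costs are treated in \cite{DEN,LZ}. Chen, Wang and Zhang \cite{CWZ} applied it to radial mixture models (RMMs), allowing the mixtures to have different generators. Their main theorem \cite[Theorem 3.3]{CWZ} states that the resulting quantity $RW_2$ is a distance. Their descriptions of geodesics and barycenters \cite[Theorems 3.4 and 3.7]{CWZ} accompany it.

The simplest earlier proof we know is the discrete gluing argument. It appears in \cite[Theorem 1]{CGT}, \cite[Section 2.4]{PC}, \cite[Proposition 3.5]{DEN}, \cite{CWZ} and, recently, \cite[Theorem 3.9]{LZ}. It builds a composite plan, verifies its marginals and estimates a triple sum. It also takes the triangle inequality between components as given. For Wasserstein distances in general, Cl\'ement and Desch \cite{CD} avoid the general disintegration theorem, and Golse \cite{Golse} replaces gluing by Kantorovich duality.

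In this paper, we begin with a check that the definition of $RW_2$ needs in any case: its value does not change when a component is listed twice and its weight is shared between the copies. After this check, the triangle inequality is obtained by using one matrix twice, and no composite plan has to be formed. Repeating atoms along an optimal plan is a known device. It is implicit in the geodesics of \cite{CGT}, and Chowdhury and Needham \cite{CN}, following Sturm, use it under the name \emph{blow-up} to compute Gromov--Wasserstein geodesics and means. Our contribution is to use it to prove the metric axioms themselves. The entire proof consists of Lemma \ref{lem:radial} and the three paragraphs after Theorem \ref{thm:main}. A reader who grants that $W_2$ is a distance, as \cite{CWZ} does, can skip the lemma.

One point in the statement needs care. The formula for $RW_2$ is evaluated on mixtures written with given generators, and we prove the theorem in this sense, for arbitrary generators. If the generator is forgotten, the formula is not a function of the two distributions, so the theorem cannot be read in that way.

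Section \ref{sec:review} collects the background and recalls the gluing argument. Section \ref{sec:main} proves the main theorem and then treats geodesics and barycenters. Section \ref{sec:examples} gives examples showing why the statements take the form they do, and Section \ref{sec:conclusion} concludes.

\section{Review of related results}\label{sec:review}

\subsection{Wasserstein distance and barycenter}

Fix $d\ge1$, and let $\Pt$ consist of the probability measures on $\R^d$ with finite second moment. For $\eta_0,\eta_1\in\Pt$, set
\[
W_2(\eta_0,\eta_1)^2=\inf\bigl\{\E\norm{X_0-X_1}^2: X_0\sim\eta_0,\ X_1\sim\eta_1\bigr\}.
\]
For a vector $\lambda$ in the probability simplex $\Gamma_N$, a barycenter of $\eta_1,\dots,\eta_N$ is a minimizer in
\[
BW_2(\eta_1,\dots,\eta_N)^2=\inf_{\eta\in\Pt}\sum_{j=1}^N\lambda_jW_2(\eta_j,\eta)^2 .
\]
It is unique if some $\eta_j$ with $\lambda_j>0$ has a density \cite{AC}, and plainly also if all such $\eta_j$ are Dirac masses. Uniqueness serves only to identify the barycenters constructed below with those in \cite{CWZ}.

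\subsection{Results for radially contoured distributions}

Let $\Rad\subset\Pt$ consist of the distributions with a density proportional to $\rho(\norm{x-m}/c)$, where $m\in\R^d$, $c>0$ and the \emph{generator} $\rho\ge0$ is continuous on $[0,\infty)$, together with the Dirac masses. As in \cite{CWZ}, the latter are said to have generator $\delta$.

For any $\eta\in\Pt$ and $X\sim\eta$, let $m_\eta=\E X$. Let $F_\eta$ and $q_\eta$ be the distribution function and the quantile function of $\norm{X-m_\eta}$, so that
\begin{equation}\label{eq:quantile}
q_\eta(u)\le r\iff u\le F_\eta(r),\qquad 0<u<1,\quad r\ge0.
\end{equation}
We regard $\Phi(\eta)=(m_\eta,q_\eta)$ as a point of the Hilbert space $\R^d\oplus L^2(0,1)$. Take independent uniform variables $U$ on $(0,1)$ and $\Theta$ on $\mathbb S^{d-1}$. By polar coordinates, each $\nu\in\Rad$ is the law of
\begin{equation}\label{eq:polar}
X_\nu=m_\nu+q_\nu(U)\,\Theta .
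\end{equation}

The optimality of this radial coupling is known; see \cite{CRT,CZ} and \cite[Section 2.1]{BMR}. We include a proof, by the classical Hoeffding--Fr\'echet bound, so that nothing about $W_2$ has to be assumed.

\begin{lemma}\label{lem:radial}
For $\eta_0,\eta_1\in\Pt$ we have $W_2(\eta_0,\eta_1)\ge\norm{\Phi(\eta_0)-\Phi(\eta_1)}$, with equality if $\eta_0,\eta_1\in\Rad$. In particular, $W_2$ is a distance on $\Rad$.
\end{lemma}

\begin{proof}
Write $m_j,F_j,q_j$ for the data of $\eta_j$. Given any coupling $(X_0,X_1)$, put $R_j=\norm{X_j-m_j}$. Then
\begin{align*}
\E\langle X_0-m_0,X_1-m_1\rangle\le\E[R_0R_1]
&=\int_0^\infty\!\!\int_0^\infty P(R_0>r,\ R_1>s)\,\mathrm dr\,\mathrm ds\\
&\le\int_0^\infty\!\!\int_0^\infty\min\{1-F_0(r),1-F_1(s)\}\,\mathrm dr\,\mathrm ds=\langle q_0,q_1\rangle,
\end{align*}
because the last integrand equals $P(q_0(U)>r,\ q_1(U)>s)$ by \eqref{eq:quantile}. Since $\E R_j^2=\norm{q_j}^2$, expanding the square gives $\E\norm{X_0-X_1}^2\ge\norm{m_0-m_1}^2+\norm{q_0-q_1}^2$. On $\Rad$, the variables \eqref{eq:polar} attain this bound, and they also show that $\Phi$ is injective.
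\end{proof}

\subsection{Wasserstein-type distances for mixtures}\label{subsec:gluing}

For probability vectors $\pi_1,\dots,\pi_N$, let $\Pi(\pi_1,\dots,\pi_N)$ be the set of nonnegative arrays with these marginals. It is nonempty and compact, and its elements are called plans. The gluing argument starts from optimal plans $w^{01}\in\Pi(\pi_0,\pi_1)$ and $w^{12}\in\Pi(\pi_1,\pi_2)$ and defines
\begin{equation}\label{eq:glue}
w^{02}_{kl}=\sum_{j:\,\pi_1^j>0}\frac{w^{01}_{kj}w^{12}_{jl}}{\pi_1^j}.
\end{equation}
One checks that $w^{02}\in\Pi(\pi_0,\pi_2)$, expands its cost over $(k,j,l)$, applies Minkowski's inequality and reduces the two resulting triple sums to the costs of $w^{01}$ and $w^{12}$. We recall this only for comparison.

\section{The space of radial mixtures with the $RW_2$ distance}\label{sec:main}

\subsection{The definition of $RW_2$ and the metric property}

\begin{definition}
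Let $[\nu]$ denote the unit mass at the point $\nu$ of $\Rad$. A \emph{radial mixture} is a finitely supported probability measure on $\Rad$,
\[
\mu=\sum_{k=1}^K\pi^k[\nu^k],\qquad \pi\in\Gamma_K,\quad \nu^k\in\Rad .
\]
Such a sum, in which components may be repeated, is a \emph{presentation} of $\mu$. The \emph{distribution} of $\mu$ is $\bar\mu=\sum_k\pi^k\nu^k\in\Pt$. The set of radial mixtures is denoted by $\M$.

A generator $\rho$ is \emph{identifiable} if $\mu\mapsto\bar\mu$ is injective on the mixtures whose components all have generator $\rho$. The distributions of these mixtures form $RMM_d(\rho)$, and $RMM_d$ is the union of the sets $RMM_d(\rho)$ over identifiable $\rho$.
\end{definition}

Thus a member of $RMM_d$, given with its generator, determines exactly one element of $\M$.

\begin{theorem}\label{thm:main}
For $\mu_j=\sum_{k=1}^{K_j}\pi_j^k[\nu_j^k]$, $j=0,1$, the number
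\begin{equation}\label{eq:RW}
RW_2(\mu_0,\mu_1)=\min_{w\in\Pi(\pi_0,\pi_1)}\Bigl(\sum_{k,l}w_{kl}W_2(\nu_0^k,\nu_1^l)^2\Bigr)^{1/2}
\end{equation}
does not depend on the presentations, and $RW_2$ is a distance on $\M$. In particular, it is a distance on $RMM_d$, each member being taken with a fixed identifiable generator. These generators are arbitrary and may differ from member to member.
\end{theorem}

\begin{proof}
Suppose that a term $(a+b)[\nu]$ of $\mu_1$, with $a,b>0$, is replaced by $a[\nu]+b[\nu]$. Dividing its column in the ratio $a:b$ turns an old plan into a new one, and adding the two columns turns a new plan into an old one. Neither operation changes the cost, so the minimum is unchanged. The same holds for rows, and terms of weight zero play no role. Merging equal components reduces all presentations of a mixture to the same one, up to order. Hence $RW_2$ is well defined. It is symmetric, and the diagonal plan gives $RW_2(\mu,\mu)=0$.

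Now let $w$ be an optimal plan between two mixtures $\mu_1$ and $\mu_2$. List its positive entries as $p_1,\dots,p_n$, and let $y_i$ and $z_i$ be the components belonging to the row and the column of $p_i$. Then
\begin{equation}\label{eq:same}
\mu_1=\sum_ip_i[y_i],\qquad \mu_2=\sum_ip_i[z_i],\qquad RW_2(\mu_1,\mu_2)^2=\sum_ip_iW_2(y_i,z_i)^2 .
\end{equation}
If $RW_2(\mu_1,\mu_2)=0$, then $y_i=z_i$ for all $i$, so $\mu_1=\mu_2$.

Finally, let $\mu_0=\sum_k\pi^k[x_k]$, and let $v\in\Pi(\pi,p)$ be optimal between $\mu_0$ and the presentation \eqref{eq:same} of $\mu_1$. The same matrix $v$ is a plan between $\mu_0$ and $\mu_2$. Since $W_2(x_k,z_i)\le W_2(x_k,y_i)+W_2(y_i,z_i)$ and $\sum_kv_{ki}=p_i$, Minkowski's inequality gives
\begin{align*}
RW_2(\mu_0,\mu_2)&\le\Bigl(\sum_{k,i}v_{ki}W_2(x_k,y_i)^2\Bigr)^{1/2}+\Bigl(\sum_ip_iW_2(y_i,z_i)^2\Bigr)^{1/2}\\
&=RW_2(\mu_0,\mu_1)+RW_2(\mu_1,\mu_2).\qedhere
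\end{align*}
\end{proof}

This completes the proof of the main theorem. The next two subsections treat its companions.

\subsection{The space $(\M,RW_2)$ is geodesic}

We first need to average components. That a barycenter of radial distributions is radial was shown by duality in \cite{CZ}, and averages of radial quantiles appear in \cite{BMR}. Since $\Rad$ requires continuous generators, we must also prove that continuity is preserved, a question raised in \cite[Section 6]{CZ}.

\begin{lemma}\label{lem:average}
Let $\nu_1,\dots,\nu_N\in\Rad$ and $\lambda\in\Gamma_N$, and let $\nu$ be the law of $\sum_j\lambda_jX_{\nu_j}$. Then $\nu\in\Rad$ and $\Phi(\nu)=\sum_j\lambda_j\Phi(\nu_j)$. Moreover, $\nu$ is the barycenter of the $\nu_j$, since for every $\eta\in\Pt$,
\begin{equation}\label{eq:variance}
\sum_j\lambda_jW_2(\nu_j,\eta)^2\ge\sum_j\lambda_jW_2(\nu_j,\nu)^2+\norm{\Phi(\nu)-\Phi(\eta)}^2 .
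\end{equation}
\end{lemma}

\begin{proof}
The function $q=\sum_j\lambda_jq_{\nu_j}$ is nonnegative, nondecreasing and left-continuous, so it is the quantile function of $q(U)$. This gives the formula for $\Phi(\nu)$. Once $\nu\in\Rad$ is known, \eqref{eq:variance} follows from Lemma \ref{lem:radial} by expanding $\sum_j\lambda_j\norm{\Phi(\nu_j)-\Phi(\eta)}^2$ about the mean $\Phi(\nu)$.

Translations and dilations preserve $\Rad$, and Dirac masses have quantile function zero. By induction, it therefore suffices to show that $(q_0+q_1)(U)\Theta$ has a continuous density whenever each $q_j(U)\Theta$ has a continuous density $\rho_j(\norm x)$. Let $F_j$ and $F$ be the distribution functions of $q_j(U)$ and $(q_0+q_1)(U)$. Then $F_j'(r)=|\mathbb S^{d-1}|r^{d-1}\rho_j(r)$.

Let $a=a(r)$ be the least number in $[0,r]$ with $F_0(a)\ge F_1(r-a)$, and put $b=r-a$. Continuity gives $F_0(a)=F_1(b)$, and by \eqref{eq:quantile} this common value is $F(r)$. Minimality gives $a(r)\le a(r+\varepsilon)\le a(r)+\varepsilon$ for $\varepsilon>0$, so $a$ and $b$ are continuous. On any interval of values of $r$, the mean value theorem gives
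\[
\Delta F=F_0'(\xi)\,\Delta a=F_1'(\zeta)\,\Delta b,\qquad \Delta a+\Delta b=\Delta r,
\]
with $\xi$ and $\zeta$ in the ranges of $a$ and $b$ on that interval. Hence $\Delta F=h(F_0'(\xi),F_1'(\zeta))\,\Delta r$, where $h(x,y)=xy/(x+y)$ and $h(0,0)=0$. The function $h$ is continuous and homogeneous of degree one on $[0,\infty)^2$. Thus $F'=h(F_0'(a),F_1'(b))$ is continuous, and the required density is $\rho(\norm x)$ with
\[
\rho(r)=h\bigl((a/r)^{d-1}\rho_0(a),\ (b/r)^{d-1}\rho_1(b)\bigr),\qquad r>0 .
\]
It remains to let $r\to0$. If $\rho_0(0)\rho_1(0)=0$, then $\rho(r)\to0$ because $h(x,y)\le\min\{x,y\}$. Otherwise $F_0(a)=F_1(b)$ gives $(a/b)^d\to\rho_1(0)/\rho_0(0)$, so $a/r$, $b/r$ and $\rho(r)$ have finite limits.
\end{proof}

For $\nu_0,\nu_1\in\Rad$, the coupling $(X_{\nu_0},X_{\nu_1})$ is optimal. The law of $(1-t)X_{\nu_0}+tX_{\nu_1}$ is therefore their displacement interpolation. The usual argument \cite{CGT,CWZ} now applies.

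\begin{theorem}\label{thm:geodesic}
Let $w^*$ be optimal in \eqref{eq:RW}, and let $\nu_t^{kl}$ be the displacement interpolation from $\nu_0^k$ to $\nu_1^l$. Then $\mu_t=\sum_{k,l}w^*_{kl}[\nu_t^{kl}]$ joins $\mu_0$ to $\mu_1$ in $\M$, and
\[
RW_2(\mu_s,\mu_t)=(t-s)RW_2(\mu_0,\mu_1),\qquad 0\le s\le t\le1 .
\]
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:radial} and \ref{lem:average}, $\nu_t^{kl}\in\Rad$ and $W_2(\nu_s^{kl},\nu_t^{kl})=(t-s)W_2(\nu_0^k,\nu_1^l)$. The diagonal plan thus gives ``$\le$'' for all $s\le t$. If this were strict on $[s,t]$, adding the bounds on $[0,s]$, $[s,t]$ and $[t,1]$ would contradict the triangle inequality.
\end{proof}

\subsection{The barycenter in $(\M,RW_2)$}

Let $\mu_j=\sum_{k=1}^{K_j}\pi_j^k[\nu_j^k]$ for $j=1,\dots,N$, and let $\lambda\in\Gamma_N$. For $\bk=(k_1,\dots,k_N)$, let $\nu^{\bk}$ be the barycenter of $\nu_1^{k_1},\dots,\nu_N^{k_N}$ given by Lemma \ref{lem:average}, and put $B_{\bk}=BW_2(\nu_1^{k_1},\dots,\nu_N^{k_N})^2$.

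\begin{theorem}\label{thm:barycenter}
We have
\begin{equation}\label{eq:bary}
\min_{\mu\in\M}\sum_j\lambda_jRW_2(\mu_j,\mu)^2=\min_{w\in\Pi(\pi_1,\dots,\pi_N)}\sum_{\bk}w_{\bk}B_{\bk}.
\end{equation}
Every minimizer $w^*$ on the right gives a minimizer $\mu^*=\sum_{\bk}w^*_{\bk}[\nu^{\bk}]$ on the left. If $w^*$ is a minimizer with smallest support, then $\mu^*$ has at most $K_1+\dots+K_N-N+1$ components.
\end{theorem}

\begin{proof}
Given $\mu\in\M$, apply the rewriting \eqref{eq:same} to $\mu$ and $\mu_1$, then to the resulting presentation of $\mu$ and $\mu_2$, and so on. Each step only splits terms of $\mu$. We split the matching terms of the earlier $\mu_j$ in the same way, which preserves \eqref{eq:same} for them. We end with a presentation $\mu=\sum_ip_i[y_i]$ and indices $\bk(i)=(k_1(i),\dots,k_N(i))$ such that $\sum_{i:\,k_j(i)=k}p_i=\pi_j^k$ and
\begin{equation}\label{eq:lower}
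\sum_j\lambda_jRW_2(\mu_j,\mu)^2=\sum_ip_i\sum_j\lambda_jW_2\bigl(\nu_j^{k_j(i)},y_i\bigr)^2\ge\sum_ip_iB_{\bk(i)} .
\end{equation}
Grouping the $p_i$ by the value of $\bk(i)$ gives a plan in $\Pi(\pi_1,\dots,\pi_N)$, which proves ``$\ge$'' in \eqref{eq:bary}. Conversely, $\mu_j=\sum_{\bk}w^*_{\bk}[\nu_j^{k_j}]$ has the same weights as $\mu^*$, and the diagonal plans give $\sum_j\lambda_jRW_2(\mu_j,\mu^*)^2\le\sum_{\bk}w^*_{\bk}B_{\bk}$.

The last assertion is the standard bound for linear programs. The marginal constraints have rank at most $\sum_jK_j-N+1$, since all marginals of an array have the same total. A larger support would carry a nonzero array $e$ with zero marginals. Both $w^*\pm\varepsilon e$ would be plans for small $\varepsilon$, so $e$ would have cost zero. Moving along $e$ until an entry vanishes would then give a minimizer with smaller support.
\end{proof}

\subsection{Some remarks on the method}

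If one unwinds the column divisions in the proof of Theorem \ref{thm:main}, one can recover the plan \eqref{eq:glue}. The saving is that this plan is never written down or checked. Its role is taken by independence of the presentation, which is verified on a single column. That fact is needed whenever repeated components are allowed, for instance to know that the curve in Theorem \ref{thm:geodesic} has the right endpoints.

Definiteness is read off from \eqref{eq:same}. In \cite{CWZ} it is deduced from $W_2(\bar\mu_0,\bar\mu_1)\le RW_2(\mu_0,\mu_1)$, which is proved there with Monge maps. We do not need this inequality, although it follows at once by mixing the laws of the pairs $(X_{\nu_0^k},X_{\nu_1^l})$ with weights $w^*_{kl}$.

The proof of Theorem \ref{thm:main} uses only that the components form a metric space. It therefore applies to the Gaussian and generic mixtures of \cite{CGT,DEN}, viewed as measures on their components, and to any exponent $p\ge1$ in place of $2$.

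\section{Some examples for radial mixtures}\label{sec:examples}

The following examples account for the three places where our statements are worded differently from those of \cite{CWZ}. Write $g_{m,s}=\mathcal N(m,sI_d)$ for $s>0$. We use the fact that distinct Gaussian distributions are linearly independent \cite{YS}.

\subsection{A distribution with two identifiable generators}\label{subsec:two}

The distribution $\nu=\frac12(g_{0,1}+g_{0,2})$ is radially contoured with a continuous generator $\rho$. The components with this generator are the measures $\frac12(g_{m,s}+g_{m,2s})$. Suppose that
\[
\sum_k\alpha_k\,(g_{m_k,s_k}+g_{m_k,2s_k})=0
\]
is a nonempty finite relation, with distinct pairs $(m_k,s_k)$ and all $\alpha_k\ne0$. If $s_k$ is maximal, then $g_{m_k,2s_k}$ occurs exactly once, which is impossible. Hence $\rho$ is identifiable, as is the Gaussian generator.

The mixtures $\mu_0=[\nu]$ and $\mu_1=\frac12[g_{0,1}]+\frac12[g_{0,2}]$ have the same distribution in $RMM_d$, yet
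\[
RW_2(\mu_0,\mu_1)^2=\tfrac12W_2(\nu,g_{0,1})^2+\tfrac12W_2(\nu,g_{0,2})^2>0=RW_2(\mu_0,\mu_0)^2 .
\]
So the generator must be specified. The proof in \cite{CWZ} appeals at this point to identifiability of the whole union $RMM_d$. On any class of mixtures that is identifiable as a whole, Theorem \ref{thm:main} gives a distance between the distributions with no choice involved.

\subsection{A barycenter that needs two generators}

Keep $\nu$ as in Section \ref{subsec:two}, and take $\mu_1=[\nu]$, $\mu_2=\frac12[g_{0,1}]+\frac12[g_{0,4}]$ and $\lambda=(\frac12,\frac12)$. As $\nu$ is not Gaussian, the functions $q=q_\nu$ and $\tilde q=q_{g_{0,1}}$ are linearly independent. So are the quantile functions $f_1=\frac12(q+\tilde q)$ and $f_2=\frac12(q+2\tilde q)$ of the two component barycenters. Let $\sigma>0$ be the smaller eigenvalue of the Gram matrix of $f_1,f_2$.

If all components of $\mu$ share a generator, their quantile functions lie on one line $L$ through the origin of $L^2(0,1)$. Using \eqref{eq:variance} in \eqref{eq:lower}, we see that the objective at $\mu$ exceeds the minimum \eqref{eq:bary} by at least
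\[
\tfrac12\operatorname{dist}(f_1,L)^2+\tfrac12\operatorname{dist}(f_2,L)^2\ge\sigma/2 .
\]
A midpoint of $\mu_1$ and $\mu_2$ would minimize this objective, so no such $\mu$ is a midpoint either. Theorems \ref{thm:geodesic} and \ref{thm:barycenter} must therefore allow different generators within one mixture, as $\M$ does.

\subsection{An optimal plan that is not sparse}

In $\R^2$, take $\mu_j=\frac12[\delta_{e_j}]+\frac12[\delta_{-e_j}]$ for $j=1,2$, where $e_1,e_2$ is the standard basis, and $\lambda=(\frac12,\frac12)$. All four costs $B_{\bk}$ are equal, so every plan is optimal. The uniform plan gives a barycenter with four components, while $K_1+K_2-1=3$. Thus the bound in Theorem \ref{thm:barycenter} requires a suitable choice of $w^*$ when the minimizer is not unique.

\section{Conclusions and remarks}\label{sec:conclusion}

We have proved that $RW_2$ is a distance by checking that it ignores repeated components and then writing two mixtures with common weights. The proof uses no composition of plans, no Monge map and no duality, and the same rewriting reduces the barycenter problem to a linear program. The examples show that these results belong on the space $\M$, where the components are remembered and may have different generators. It would be useful to describe the subclasses of $\M$ that are both identifiable and closed under barycenters, since on them all three theorems are statements about distributions alone.

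\end{document}
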